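\documentclass[12pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}_k(P)}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Balls}{\mathcal{B}}

\title{Submodular Clustering with a Falling Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ clients in $\R^d$ and a non-increasing function $\varphi$, the
$k$-service problem asks for a set $C$ of $k$ centers maximizing the sum
of $\varphi(\dist(p,C))$ over the clients $p$. Backurs and Har-Peled
proved that a $(1-\eps)$-approximation can be found in
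$(n/\eps)^{O(d/\eps^{d+1})}$ time. We give a short proof of their theorem.
Our algorithm charges a price for each center, performs local search,
and lowers the price whenever it is stuck. It is analyzed by an induction
on the symmetric difference of two solutions, with no Voronoi diagrams,
divisions or balancing.
\end{abstract}

\section{Introduction}

Local search yields approximation schemes for many geometric problems.
The usual analysis divides the union of a local optimum and a global
optimum into small batches with little interaction, and tests one
exchange for each batch. A hard limit on the number of centers makes this
much more delicate, since an exchange may bring in more centers than it
removes.

\paragraph*{The problem: $k$-service.}
A client at distance $x$ from its nearest center receives service
$\varphi(x)$, where $\varphi$ is any non-negative non-increasing function.
We must place $k$ centers, anywhere in $\R^d$, so that $n$ given clients
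receive as much service as possible in total. Backurs and Har-Peled
\cite{BH20} gave a $(1-\eps)$-approximation algorithm with running time
$(n/\eps)^{O(d/\eps^{d+1})}$.

\paragraph*{Our result.}
We prove the same theorem (Theorem~\ref{thm:main}) in three steps.
\begin{enumerate}
\item Rounding $\varphi$ once turns the problem into piercing as many
balls as possible with $k$ points.
\item If the budget is replaced by a price per center, then every local
optimum is almost a global one. Indeed, any competing solution can be
moved closer to it at a small loss, and induction applies.
\item If the price falls slowly, the search can simply be stopped when
the budget is about to run out.
\end{enumerate}
The only result used without proof is the textbook algorithm for
sampling the faces of an arrangement of spheres, which \cite{BH20} uses
as well.

\paragraph*{Related work.}
Separator-based analysis of local search is due to Mustafa and Ray
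\cite{MR10} and Chan and Har-Peled \cite{CH12}. Bhattiprolu and Har-Peled
\cite{BH16} applied it to piercing \emph{all} of a given set of fat
objects, and Cohen-Addad and Mathieu \cite{CM15} analyzed local search for
facility location with a uniform price. Hard budgets were handled by
Cohen-Addad \textit{et al.}\ \cite{CKM19} and Friggstad \textit{et al.}\
\cite{FRS19} for $k$-means, and by Chaplick \textit{et al.}\ \cite{CDRS18}
for maximum coverage. See Bhore \textit{et al.}\ \cite{BCM26} for recent
work on geometric maximum coverage. The proof in \cite{BH20} is the only
earlier proof of Theorem~\ref{thm:main} that we know of.

\paragraph*{Doing without balanced divisions.}
That proof builds a Voronoi division by repeated use of a weighted
separator theorem. As in \cite{CDRS18}, the batches are then regrouped to
contain nearly as many local centers as optimal ones. Further arguments
bound the profit of the boundary points, find a profitable batch, and trim
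it to fit the budget. Once centers have a price, an exchange need not be
balanced, and a boundary point just costs the price. One small batch at a
time is then enough.

We keep three ideas from this line of work. Discretizing by level spheres
of $\varphi$ is from \cite{BH20}. Our separator (Lemma~\ref{lem:sep}) is a
stripped-down form of the one in \cite{BH16}, and its smallest-ball
argument is in the style of Smith and Wormald \cite{SW98}. Finally, the
induction is modeled on the peeling in \cite{BH16,BH20}, which removes a
batch and hands its guards to the remaining points. We apply this step
directly to the competing solution, so no division has to be recorded.

\paragraph*{Clustering and prices.}
Trading a budget for a price is Lagrangian relaxation, as used for
$k$-median by Jain and Vazirani \cite{JV01}. Ahmadian \textit{et al.}\
\cite{ANSW17} change the price slowly to keep consecutive solutions close,
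and Badanidiyuru and Vondr\'ak \cite{BV14} run the greedy algorithm with a
geometrically falling threshold. Our algorithm can be viewed as the
latter, with exchanges in place of insertions.

\paragraph*{Paper organization.}
Section~\ref{sec:prelim} reduces the problem to piercing and states the
separator lemma, whose short proof is in Appendix~\ref{apx:sep}.
Section~\ref{sec:exchange} explains how to find an exchange, and
Section~\ref{sec:alg} gives the algorithm. The heart of the argument is
Section~\ref{sec:correct}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph*{Notations.}
Sets of centers are finite subsets of $\R^d$. We write $A \sd B$ for the
symmetric difference, and $\dist(p,C) = \min_{c \in C}\|p-c\|$. A
\emph{ball} is nonempty, and may be open, closed, a single point, or all of
$\R^d$. A set \emph{pierces} a ball if it has a point in it. As in
\cite{BH20}, the dimension is fixed, and hidden constants may depend on
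it. Throughout, $\eps \in (0,1)$ and $\delta = \eps/5$.

\subsection{Service functions and the objective}

Let $P \subseteq \R^d$ consist of $n$ clients, and let $1 \le k \le n$. A
\emph{service function} is a non-increasing map
$\varphi : [0,\infty) \to [0,\infty)$. Following \cite{BH20}, we compute
with real numbers and charge constant time for evaluating $\varphi$ or its
inverse, which we take to be
$\varphi^{-1}(y) = \sup\{x : \varphi(x) \ge y\}$. Put
\[
  \rho(C) = \sum_{p \in P} \varphi\bigl(\dist(p,C)\bigr)
  \qquad\text{and}\qquad
  \opt = \sup_{|C| = k} \rho(C).
\]
The problem is trivial if $\varphi(0)=0$, so we scale to have
$\varphi(0) = 1$. Placing a center on a client shows that $\opt \ge 1$.

\subsection{From service to piercing}

Let $M = \lceil n/\delta \rceil$, and let $\Balls$ be the multiset of the
$N = nM$ balls
\[
  \bigl\{ x \in \R^d : \varphi(\|x-p\|) \ge j/M \bigr\},
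  \qquad p \in P,\quad j = 1,\dots,M.
\]
Such a ball has radius $\varphi^{-1}(j/M)$. If the radius is finite,
evaluating $\varphi$ there tells whether the ball is open or closed. Let
$f(C)$ be the number of balls of $\Balls$ pierced by $C$, and let $O$
maximize $f$ among sets of at most $k$ centers.

\begin{lemma}
\label{lem:round}
If $f(C) \ge (1-4\delta) f(O)$, then $\rho(C) \ge (1-\eps)\opt$.
\end{lemma}
\begin{proof}
A nonempty set $S$ pierces exactly $\lfloor M\varphi(\dist(p,S)) \rfloor$
of the balls of a client $p$, so $M\rho(S) - n \le f(S) \le M\rho(S)$. Since
$n \le \delta M$ and $\opt \ge 1$, this gives
$f(O) \ge M\opt - n \ge (1-\delta)M\opt$. Hence
$\rho(C) \ge f(C)/M \ge (1-4\delta)(1-\delta)\opt \ge (1-\eps)\opt$.
\end{proof}

\subsection{A small batch with few guards}

The geometry enters the analysis only through the following lemma, proved
in Appendix~\ref{apx:sep}. The algorithm uses the number $b$, but never
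computes the sets.

\begin{lemma}
\label{lem:sep}
There is an integer $b = O(1/\delta^d)$ with the following property. For
every finite $U \subseteq \R^d$ with $|U| > b$, there are a nonempty
\emph{batch} $X \subseteq U$ and a set of \emph{guards} $Z \subseteq \R^d$
such that
\begin{enumerate}
\item[(i)] $|X| + |Z| \le b$ and $|Z| \le \delta|X|/3$, and
\item[(ii)] $Z$ pierces every ball that meets both $X$ and $U \setminus X$.
\end{enumerate}
\end{lemma}

\section{Finding an improving exchange (if there is one)}
\label{sec:exchange}

\begin{definition}
The \emph{net profit} of a set $S$ at \emph{price} $\lambda > 0$ is
\[
  g_\lambda(S) = f(S) - \lambda|S|.
\]
An \emph{improving exchange} replaces a set $L$ by a set
$L' \subseteq \R^d$ with $|L' \sd L| \le b$ and
$g_\lambda(L') > g_\lambda(L)$. If there is none, then $L$ is
\emph{stable} at price $\lambda$.
\end{definition}

The following standard fact makes the search finite.

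\begin{fact}[{\cite[Chapter 13]{BPR06}}]
Given $N \ge 2$ polynomials of degree at most two in $d$ variables, one can
compute in $N^{O(d)}$ time all the sign patterns that they attain on
$\R^d$, and a point attaining each pattern.
\end{fact}

Apply it to the polynomials $\|x-p\|^2 - r^2$ of the bounded balls of
$\Balls$. We get a set $Q$ of $N^{O(d)}$ points, such that each point of
$\R^d$ has a \emph{representative} in $Q$ lying in exactly the same balls
of $\Balls$.

\begin{lemma}
\label{lem:find}
Given $L \subseteq Q$ and $\lambda > 0$, one can, in $N^{O(db)}$ time,
either find an improving exchange with $L' \subseteq Q$, or conclude that
$L$ is stable.
\end{lemma}
\begin{proof}
In any improving exchange, replace the inserted points by their
representatives. This preserves $f(L')$, and increases neither $|L'|$ nor
$|L' \sd L|$. So it suffices to try $L' = L \sd Y$ for all $Y \subseteq Q$
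with $|Y| \le b$.
\end{proof}

\section{The local search algorithm}
\label{sec:alg}

If $k \le b/\delta$, we maximize $f$ exactly, by trying all subsets of $Q$
of size at most $k$. Otherwise, we run the following loop.

\begin{quote}
Set $L \leftarrow \emptyset$ and $\lambda \leftarrow N$.\\
While $|L| \le k-b$ and $f(L) < N$:\\
\hspace*{2em}if $L$ is stable at price $\lambda$, \emph{cut} the price:
$\lambda \leftarrow (1-\delta)\lambda$;\\
\hspace*{2em}otherwise, apply the improving exchange of
Lemma~\ref{lem:find}.\\
Return $L$.
\end{quote}
An exchange adds at most $b$ centers, so $|L| \le k$ at all times.

\paragraph*{Running time analysis.}
When the price is cut, $L$ is stable and misses some ball. Inserting a
point of that ball would gain at least $1-\lambda$, so $\lambda \ge 1$.
Hence there are $O(\delta^{-1}\log N)$ cuts. At a fixed price, each
exchange raises the net profit, so the pair $(f(L),|L|)$ never repeats,
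and there are at most $(N+1)(k+1)$ exchanges. The loop therefore has
$N^{O(1)}$ iterations and takes $N^{O(db)}$ time. The exhaustive search for
small $k$ takes $N^{O(db/\delta)}$ time. Since $N = O(n^2/\eps)$, both
bounds are within $(n/\eps)^{O(d/\eps^{d+1})}$.

\section{Correctness of the local search algorithm}
\label{sec:correct}

\subsection{A stable set is almost optimal for its price}

\begin{lemma}
\label{lem:stable}
If $L$ is stable at price $\lambda$, then every set of centers $S$
satisfies
\[
  g_\lambda(S) \le g_\lambda(L) + \delta\lambda\,|S \sd L|.
\]
\end{lemma}
\begin{proof}
We use induction on the size of $U = S \sd L$. If $|U| \le b$, the claim
follows from stability. Otherwise, take $X$ and $Z$ from
Lemma~\ref{lem:sep}. Let the two solutions trade their centers in $X$, and
give the guards to both:
\[
  L' = (L \sd X) \cup Z
  \qquad\text{and}\qquad
  S' = (S \sd X) \cup Z.
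\]
We have $f(L') + f(S') \ge f(L) + f(S)$, as can be checked for each ball
$D \in \Balls$ separately.
\begin{itemize}
\item If $D$ meets $Z$, then both $L'$ and $S'$ pierce it.
\item If $D$ meets neither $Z$ nor $X$, then $D \cap L' = D \cap L$ and
$D \cap S' = D \cap S$.
\item If $D$ meets $X$ but not $Z$, then $D \cap X = D \cap U$ by
Lemma~\ref{lem:sep}(ii). Thus $D \cap L' = D \cap S$ and
$D \cap S' = D \cap L$.
\end{itemize}
Each point of $X$ moves from one solution to the other, so
$|L'| + |S'| \le |L| + |S| + 2|Z|$. Together, these inequalities give
\[
  g_\lambda(L) + g_\lambda(S)
  \le g_\lambda(L') + g_\lambda(S') + 2\lambda|Z|.
\]
Now $|L' \sd L| \le |X| + |Z| \le b$, so $g_\lambda(L') \le g_\lambda(L)$ by
stability. Also,
\[
  |S' \sd L| \le |U| - |X| + |Z| \le |U| - \tfrac23|X| < |U|,
\]
so the induction hypothesis applies to $S'$. Therefore
\[
  g_\lambda(S)
  \le g_\lambda(S') + 2\lambda|Z|
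  \le g_\lambda(L) + \delta\lambda\bigl(|U| - \tfrac23|X|\bigr)
      + \tfrac23\delta\lambda|X|
  = g_\lambda(L) + \delta\lambda|U|. \qedhere
\]
\end{proof}

\subsection{If the budget is almost spent, then we can stop}

\begin{lemma}
\label{lem:stop}
The set $C$ returned by the algorithm satisfies
$f(C) \ge (1-4\delta)f(O)$.
\end{lemma}
\begin{proof}
This is clear if $k \le b/\delta$ or $f(C) = N$. Otherwise, the loop
stopped with $|C| > k-b > (1-\delta)k$. The empty set is stable at price
$N$, so the first iteration was a cut. Let $L$ and $\lambda$ be the set and
the price just before the \emph{last} cut, and put $G = g_\lambda(L)$.
Since $L$ is stable at this price and $|O \sd L| \le 2k$,
Lemma~\ref{lem:stable} gives
\begin{equation}
\label{eq:upper}
  f(O) = g_\lambda(O) + \lambda|O| \le G + (1+2\delta)\lambda k.
\end{equation}
The net profit of the current set at the current price starts at zero,
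and neither an exchange nor a cut decreases it. So $G \ge 0$, and the net
profit of $C$ at the final price $(1-\delta)\lambda$ is at least $G$. That
is,
\begin{equation}
\label{eq:lower}
  f(C) \ge G + (1-\delta)\lambda|C| \ge G + (1-2\delta)\lambda k.
\end{equation}
As $G \ge 0$ and $1-2\delta \ge (1-4\delta)(1+2\delta)$, the claim follows
from \eqref{eq:upper} and \eqref{eq:lower}.
\end{proof}

\subsection{The result}

\begin{theorem}[Backurs and Har-Peled \cite{BH20}]
\label{thm:main}
There is an algorithm that, given $n$ points $P \subseteq \R^d$, a service
function $\varphi$, a positive integer $k \le n$ and $\eps \in (0,1)$, runs
in $(n/\eps)^{O(d/\eps^{d+1})}$ time and outputs a set $C$ of $k$ centers
with $\rho(C) \ge (1-\eps)\opt$.
\end{theorem}
\begin{proof}
Run the algorithm of Section~\ref{sec:alg}, whose running time was bounded
there, and add arbitrary points until there are exactly $k$ centers. This
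does not decrease $f$, so Lemmas~\ref{lem:stop} and~\ref{lem:round} give
the guarantee.
\end{proof}

\section{Discussion}

Our exchanges have size $O(1/\eps^d)$, compared with $O(1/\eps^{d+1})$ in
\cite{BH20}, where the extra factor pays for balancing. As a result, the
running time improves to $(n/\eps)^{O(d/\eps^d)}$ once $k > b/\delta$. The
larger exponent in Theorem~\ref{thm:main} comes only from the exhaustive
search for small $k$.

The analysis relies on the price, so it does not apply as it stands to the
fixed-size local search of \cite{BH20}. It also relies, as theirs does, on
the freedom to place guards anywhere. In particular, it does not address
their question about centers restricted to $P$ when $d > 2$.

\appendix
\section{Separating one batch}
\label{apx:sep}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Let $c = 13^d + (25d)^d$, $t = \lceil 3c/\delta \rceil$ and $b = 2ct^d$.
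Write $B_r$ for the closed ball of radius $r$ around the origin. Translate
and scale so that $B_{3t}$ is a smallest closed ball containing at least
$t^d$ points of $U$. Let $W$ be the union of $U$ and the grid
$\frac{1}{2d}\mathbb{Z}^d$.

By the usual volume bound, $13^d$ closed balls of radius $t$ cover
$B_{6t}$. By minimality, each contains fewer than $t^d$ points of $U$. The
ball $B_{6t}$ also contains at most $(24dt+1)^d$ grid points, so
$|W \cap B_{6t}| \le ct^d$. The $t$ shells
\[
  A_r = \{x : r-1 \le \|x\| \le r+1\},
  \qquad r = 3t,\ 3t+3,\ \dots,\ 6t-3,
\]
are disjoint and lie in $B_{6t}$. So one of them, say $A_r$, contains at
most $ct^{d-1}$ points of $W$. Set
\[
  X = U \cap B_r \qquad\text{and}\qquad Z = W \cap A_r.
\]
Then $t^d \le |X| \le ct^d$ and $|Z| \le ct^{d-1} \le \delta|X|/3$, which
proves (i).

For (ii), let $D$ be a ball meeting both $X$ and $U \setminus X$. By
convexity, it contains a point $x$ with $\|x\| = r$. If $D$ has diameter at
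most $1$, then $D \subseteq A_r$, and its points of $U$ are guards.
Otherwise, shrink $D$ toward $x$ to a ball $D'$ of diameter $1$ with
$x \in D' \subseteq D$. Then $D' \subseteq A_r$. Some grid point is within
distance $\sqrt{d}/(4d) < 1/2$ of the center of $D'$, and it is a guard
lying in $D$.
\end{proof}

\end{document}
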